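\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Secret Key Generation Through an Untrusted Relay by Sorting: The Optimal Broadcast Rate with Fast Uplinks and Two Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who observe correlated memoryless sources wish to agree on a key by communicating through a relay, which follows the protocol but must not learn the key. For every finite source and any number of users, we determine the entire tradeoff between broadcast rate and key rate when the uplinks are fast enough and more than one round is allowed. Up to the secret key capacity, it coincides with the tradeoff of a trusted relay that knows all the sources. Two rounds suffice, the second has vanishing rate, and the uplink sum rate is the joint entropy minus the key rate. In our scheme, each user uploads its source blocks in sorted order, the relay aligns and quantizes the lists, and the original order of the blocks becomes the key. For a Gaussian pair with unconstrained uplinks, the tradeoff has a closed form and the secret key capacity is reached with less than $0.21$ broadcast bit per sample. For two users limited to a single round, we prove the same optimal tradeoff up to at least half of the secret key capacity, and up to all of it for a class that includes erasure sources.
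\end{abstract}

\section{Introduction}
A server that connects several devices can do more than forward their messages. When the devices want to distill a secret key from correlated observations, the server can combine what it receives and reply with a much shorter message. The more it knows about the observations, the better it can compress its reply. That knowledge, however, appears to conflict with keeping the key secret from the server.

Kittichokechai, Schaefer, and Caire \cite{ksc} formulated this problem for two users and one round of communication. For a \emph{trusted} relay that knows both sources, where only the broadcast must reveal nothing about the key, they found the optimal tradeoff between broadcast rate and key rate. For an \emph{untrusted} relay, they gave a scheme based on binning and network coding. They observed that it generally falls short of the trusted tradeoff, even with unlimited uplinks. This leaves open how much of the loss is really caused by distrust.

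In this work, we show that none of it is, provided that the uplinks are fast enough and a second round of vanishing rate is allowed. An untrusted relay then attains the trusted tradeoff at every key rate up to the secret key capacity, which no protocol with an untrusted relay can exceed. The result holds for all finite sources with any number of users, and for Gaussian pairs. The converse allows local randomization and any number of rounds.

The scheme uses a symmetry of every memoryless source. Each user cuts its sequence into blocks of logarithmic length and uploads the blocks without their order. The relay matches blocks across users, and so learns almost all of the joint source up to one common permutation. It can therefore perform the joint quantization that a trusted relay would perform. The permutation is independent of the uploaded lists, and it serves as the key.

We also treat the exact single-round model of \cite{ksc}. With fast uplinks, we prove that the trusted tradeoff is optimal there up to a key rate $I^*$, which exceeds $\frac12 I(X;Y)$ for every dependent finite pair and equals $I(X;Y)$ for a class of sources. Above $I^*$ we have only an inner bound for a single round. The region for slow uplinks is not determined here.

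Key agreement by public discussion originates in \cite{maurer,ac}. It was extended to helpers in \cite{cn00} and to many terminals in \cite{cn04}, and the communication needed to reach capacity was studied in \cite{tyagi}. Closest to the trusted setting is the omniscient helper of Liu, Cuff, and Verd\'u \cite{lcv}, who sends a separate message to each user and may know the key. Its Gaussian region was reduced to a matrix optimization in \cite{lccv}.

Our matching step is an instance of database alignment \cite{cmk}. The mutual information threshold for almost exact alignment of two databases appears in \cite{sge}; see also \cite{dck} for Gaussian features. Wang and Hu \cite{wh} showed that the partition quantity \eqref{eq:cs} below governs the matching of several views, using a count of mixed tuples like the one in Lemma~\ref{lem:align}. Extracting randomness from the order of a sample goes back to Elias \cite{elias}, and the saving from describing a multiset instead of a sequence is studied in \cite{vg}. Our contribution is to combine these ideas so that a relay can compute on the sources while the key stays hidden from it.

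Section~\ref{sec:main} gives the model, the main theorem, and the Gaussian example. Section~\ref{sec:single} treats single-round protocols. Proofs are in the appendices. Logarithms are binary, and typicality is as in \cite{ek}.

\section{Key Generation Through an Untrusted Relay}\label{sec:main}

\subsection{Problem Formulation}
Let $\cM=[1:m]$ with $m\ge2$. User $i$ observes $X_i^n$, where $X_\cM^n$ is i.i.d.\ according to a distribution $P_{X_\cM}$ on a finite alphabet $\mathcal X_\cM$. For $B\subseteq\cM$ we write $X_B=(X_i)_{i\in B}$. When $m=2$ we write $(X,Y)$ for $(X_1,X_2)$.

\begin{definition}
A \emph{protocol} uses local randomness $\Omega_0$ at the relay and $\Omega_i$ at user $i$, mutually independent and independent of the sources. It has finitely many rounds, whose number may depend on $n$. In each round,
\begin{itemize}
\item user $i$ sends the relay a function of $X_i^n$, $\Omega_i$, and the earlier broadcasts;
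\item the relay broadcasts a function of $\Omega_0$ and all messages it has received.
\end{itemize}
Each message lies in a fixed finite set. Let $W_i\in\mathcal W_i$ collect the messages of user $i$, and let $W_c\in\mathcal W_c$ collect the broadcasts. At the end, user $i$ computes $K_i\in\mathcal K$ from $(X_i^n,\Omega_i,W_c)$. The \emph{view} of the relay is $F=(\Omega_0,W_1,\dots,W_m)$. \hfill$\lozenge$
\end{definition}

\begin{definition}\label{def:ach}
A tuple $(R_1,\dots,R_m,R_c,R_k)\in\mathbb R_+^{m+2}$ is \emph{achievable} if some sequence of protocols with $\log|\mathcal K|=O(n)$ satisfies
\begin{align}
\Pr(K_1=\dots=K_m)&\to1,\\
\log|\mathcal W_i|&\le nR_i+o(n),\quad i\in\cM\cup\{c\},\\
H(K_1)&\ge nR_k-o(n),\\
I(K_1,\dots,K_m;F)&=o(n).\label{eq:leak}
\end{align}
The closure of the set of achievable tuples is $\cR$. The same closure for deterministic single-round protocols is $\cR^{(1)}$. \hfill$\lozenge$
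\end{definition}

For $m=2$, $\cR^{(1)}$ is the communication-key rate region of \cite{ksc}.

Two known objects enter the answer. The first is the set $\cR_T$ of pairs $(R_c,R_k)\in\mathbb R_+^2$ such that
\begin{equation}\label{eq:RT}
R_c\ge\max_{i}I(X_\cM;V|X_i),\qquad R_k\le\min_i I(X_i;V)
\end{equation}
for some $P_{V|X_\cM}$. By the support lemma one may take $|\mathcal V|\le|\mathcal X_\cM|+m$, so $\cR_T$ is closed. For $m=2$ it is the region of a trusted relay that knows both sources \cite[Theorem~4]{ksc}.

The second is the secret key capacity under unlimited public discussion \cite{cn04,cz},
\begin{equation}\label{eq:cs}
C_S=\min_{\cP}\frac{D_\cP}{|\cP|-1},\qquad D_\cP=\sum_{B\in\cP}H(X_B)-H(X_\cM),
\end{equation}
where $\cP$ ranges over the partitions of $\cM$ into at least two cells. For $m=2$, $C_S=I(X;Y)$.

\subsection{Results}
Write $r(B)=\sum_{i\in B}r_i$. We call the uplinks \emph{fast for $R_k$} if $R_i\ge r_i$ for all $i$, for some vector $r$ with
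\begin{equation}\label{eq:fast}
r(B)\ge H(X_B|X_{B^c})\quad\text{for all }B\subsetneq\cM,\qquad r(\cM)=H(X_\cM)-R_k .
\end{equation}
The inequalities in \eqref{eq:fast} define communication for omniscience, whose least sum rate is $H(X_\cM)-C_S$ \cite{cn04,cz}. Hence such an $r$ exists for every $R_k\le C_S$. For two users and $R_k\le I(X;Y)$, the condition reads
\begin{equation}\label{eq:fast2}
R_1\ge H(X|Y),\qquad R_2\ge H(Y|X),\qquad R_1+R_2\ge H(X,Y)-R_k .
\end{equation}

\begin{theorem}[Optimal Broadcast Rate]\label{thm:main}
For every finite source and every $m\ge2$, the following hold.
\begin{itemize}
\item[a)] Every tuple in $\cR$ satisfies
\begin{equation}\label{eq:main}
(R_c,R_k)\in\cR_T\quad\text{and}\quad R_k\le C_S .
\end{equation}
\item[b)] If \eqref{eq:main} holds and the uplinks are fast for $R_k$, then $(R_1,\dots,R_m,R_c,R_k)\in\cR$. It suffices to use deterministic two-round protocols whose second round carries $o(n)$ bits.
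\end{itemize}
In particular, the projection of $\cR$ onto $(R_c,R_k)$ is exactly the set \eqref{eq:main}.
\end{theorem}

\begin{IEEEproof}
Each user splits its sequence into about $2^{\ell R_k}$ blocks of length $\ell$ and conveys the multiset of its blocks. Since $R_k\le C_S$, the relay can match almost all blocks. It covers each matched tuple by a codeword of $V$ and broadcasts the \emph{unordered} set of these codewords, at rate about $I(X_\cM;V)-R_k$. Since $R_k\le I(X_i;V)$, user $i$ can find the position to which each codeword belongs. The list of positions has entropy about $nR_k$ given the multisets, and a short check in the second round removes the few disagreements. Part a) is proved in Appendix~\ref{app:conv}, and part b) in Appendices~\ref{app:ach} and~\ref{app:up}.
\end{IEEEproof}

\begin{remark}\label{rem:main}
\begin{itemize}
\item[1)] For $R_k\le C_S$, the proof that $(R_c,R_k)\in\cR_T$ uses secrecy only from $W_c$, and it allows the relay to know the sources. Thus, for any $m$, a trusted omniscient relay cannot use a smaller broadcast rate at these key rates.
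\item[2)] The second round only forwards one check from user~1. If keys are generated in consecutive sessions, the check can travel with the first-round messages of the next session.
\item[3)] Linear codes let a receiver learn the difference of two sources without learning a common shift \cite{km}. That approach is suited to additive sources. We replace shifts by block permutations, which preserve the law of every memoryless source.
\end{itemize}
\end{remark}

\subsection{Example and Discussion}
Let $(X,Y)$ be jointly Gaussian with unit variances and correlation $\rho\in(0,1)$, so that $I(X;Y)=\frac12\log\frac1{1-\rho^2}$. The definitions above apply unchanged. We leave the uplinks unconstrained: $C(R_c)$ is the largest $R_k$ such that $(R_c,R_k)$ lies in the closure of the projection of $\cR$. We define $C^{(1)}(R_c)$ in the same way from $\cR^{(1)}$.

\begin{theorem}[Gaussian Sources]\label{thm:gauss}
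For all $R_c\ge0$,
\begin{equation}\label{eq:gauss}
C(R_c)=\frac12\log\min\left\{\frac{1}{1-\rho^2},\ \frac{2-(1+\rho)2^{-2R_c}}{1-\rho}\right\}.
\end{equation}
Two rounds suffice, the second carrying $o(n)$ bits.
\end{theorem}
\begin{IEEEproof}
The optimal $V$ is a noisy version of $X+Y$. See Appendix~\ref{app:gauss}.
\end{IEEEproof}

The least broadcast rate that attains the secret key capacity is therefore
\[
\frac12\log\frac{(1+\rho)^2}{1+2\rho}<\frac12\log\frac43<0.21\ \text{bit per sample}.
\]
For comparison, the Gaussian scheme of \cite{ksc} with unconstrained uplinks has key rate
\begin{equation}\label{eq:kscg}
C_0(R_c)=\frac12\log\frac{1-\rho^22^{-4R_c}}{1-\rho^2}.
\end{equation}
Like one-way public discussion \cite{wo}, it reaches $I(X;Y)$ only as $R_c\to\infty$.

\section{Single-Round Protocols}\label{sec:single}
We now return to the model of \cite{ksc}, with two users and no second round. Assume that $I(X;Y)>0$. A mismatch made by the relay can no longer be repaired after the broadcast, so it must be prevented or anticipated.

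\subsection{Results}
Let $I_Q$ denote the mutual information of a distribution $Q$ on $\mathcal X\times\mathcal Y$. Define
\begin{align}
E(R)&=\min\{D(Q\|P_{X,Y}): Q_X=P_X,\ Q_Y=P_Y,\ I_Q\le R\},\\
I^*&=\sup\{R\in[0,I(X;Y)): 2R<I(X;Y)+E(R)\}.
\end{align}

\begin{theorem}[Optimality in One Round]\label{thm:one}
Let the source be finite, let $R_k\le I^*$, and let \eqref{eq:fast2} hold. Then $(R_1,R_2,R_c,R_k)\in\cR^{(1)}$ if and only if $(R_c,R_k)\in\cR_T$. Moreover, $I^*>\frac12I(X;Y)$. If $P_{X,Y}(x,y)=a(x)b(y)$ on its support for some positive functions $a$ and $b$, then $I^*=I(X;Y)$.
\end{theorem}
\begin{IEEEproof}
The relay discards every match that has a plausible competitor, and the users flag their atypical blocks. With high probability no harmful mismatch remains. See Appendix~\ref{app:one}.
\end{IEEEproof}

The last condition holds for an erasure channel with any input distribution, for every binary pair with a zero in its joint distribution, and for every source that is uniform on its support. For such sources, the whole single-round tradeoff with fast uplinks is determined.

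\begin{theorem}[Inner Bound for One Round]\label{thm:inner}
For a finite source, a tuple satisfying \eqref{eq:fast2} belongs to $\cR^{(1)}$ if
\begin{align}
R_c&\ge\max\{I(X;U_1|Y),I(Y;U_2|X)\},\label{eq:in1}\\
R_k&\le\min\{I(X;Y),\ I(X;U_1,U_2),\ I(Y;U_1,U_2)\}\label{eq:in2}
\end{align}
for some finite-valued $U_1,U_2$ with joint distribution $P_{X,Y}P_{U_1|X}P_{U_2|Y}$.
\end{theorem}
\begin{IEEEproof}
With $V=(U_1,U_2)$, each user knows its half of every codeword before it transmits. The checks can then be sent in the first round. See Appendix~\ref{app:inner}.
\end{IEEEproof}

\begin{corollary}\label{cor:gauss}
For the Gaussian pair, $C^{(1)}(R_c)=C(R_c)$ whenever $C(R_c)\le\frac12I(X;Y)$. For all $R_c\geq 0$,
\begin{equation}\label{eq:g1}
C^{(1)}(R_c)\ge\min\{I(X;Y),\ C_0(R_c)+R_c\}.
\end{equation}
In particular, one round attains the secret key capacity at $R_c=\frac12\log\frac{1+\sqrt{1+4\rho^2}}2<0.35$.
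\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

\subsection{Comparison to Binning and Network Coding}
With unlimited uplinks and given test channels, the scheme of \cite{ksc} needs the broadcast rate \eqref{eq:in1} and yields the key rate
\[
I(X;U_1,U_2)-I(X;U_1|Y)=I(Y;U_1,U_2)-I(Y;U_2|X).
\]
Theorem~\ref{thm:inner} removes the subtracted terms, subject to the cap $I(X;Y)$. The following table gives key rates in bits for the Gaussian pair with $\rho=0.6$, the value used in \cite{ksc}.

\begin{center}
\begin{tabular}{c|ccc}
$R_c$ & $C_0(R_c)$ & One round (Corollary~\ref{cor:gauss}) & Optimum $C(R_c)$\\ \hline
$0.04$ & $0.041$ & $0.141$ & $0.141$\\
$0.11$ & $0.099$ & $0.209$ & $0.322$\\
$0.18$ & $0.144$ & $0.322$ & $0.322$
\end{tabular}
\end{center}

For a trusted relay with limited uplinks, \cite{ksc} asks whether the relay should begin by decoding. Our protocols are secure in that setting as well. For $0<R_k\le I^*$, Theorem~\ref{thm:one} attains the broadcast rate of an omniscient relay with $R_1+R_2=H(X,Y)-R_k$, which is too small for the relay to recover the sources.

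We do not know whether a single round attains all of $\cR_T$ for $I^*<R_k\le I(X;Y)$.

\appendices

\section{Proof of Theorem \ref{thm:main} a)}\label{app:conv}
To \emph{erase} a random variable means to replace it by a new symbol on an event independent of everything else. Erasing $V$ with probability $1-\theta$ multiplies each $I(X_B;V)$ by $\theta$.

\begin{lemma}\label{lem:form}
A pair $(R_c,R_k)\in\mathbb R_+^2$ lies in $\cR_T$ if and only if some $V$ satisfies
\begin{equation}\label{eq:form}
R_k\le\min_iI(X_i;V),\qquad I(X_\cM;V)\le R_c+R_k.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\max_iI(X_\cM;V|X_i)=I(X_\cM;V)-\min_iI(X_i;V)$, so \eqref{eq:form} implies \eqref{eq:RT}. Given \eqref{eq:RT}, erase $V$ so that $\min_iI(X_i;V)=R_k$. The bound on $R_c$ still holds, and the same identity gives \eqref{eq:form}.
\end{IEEEproof}

Both conditions in \eqref{eq:main} are closed and are trivial for $R_k=0$. So consider an achievable tuple with $R_k>0$. Put $K=K_1$ and $\tilde X_i=(X_i^n,\Omega_i)$.

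\textit{The bound $R_k\le C_S$:} This is the bound of \cite{cn04}, and we include the short argument. For a partition $\cP=\{B_1,\dots,B_p\}$ and a random variable $G$, let
\[
\Delta(G)=\sum_{a=2}^pI(\tilde X_{B_a};\tilde X_{B_1},\dots,\tilde X_{B_{a-1}}|G).
\]
This is the conditional divergence between the joint law and the product of the laws of the cells, so it does not depend on the order of the cells. If $W$ is a function of $(\tilde X_{B_1},G)$, adding $W$ to the conditioning does not increase any term. By symmetry, $\Delta(G,W)\le\Delta(G)$ for a message $W$ from any cell.

Earlier broadcasts are functions of $\Omega_0$ and the earlier uplink messages. Adding the uplink messages one at a time therefore gives $\Delta(F)\le\Delta(\Omega_0)=nD_\cP$. Each term of $\Delta(F)$ is at least $I(K_i;K_{i'}|F)$ for some users $i,i'$. By Fano's inequality and \eqref{eq:leak}, this is at least $H(K)-o(n)$. Hence $(p-1)R_k\le D_\cP$.

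\textit{The broadcast rate:} Let $nb_i=I(K,W_c;\Omega_i|X_\cM^n)$. Let $J$ be uniform on $[1:n]$ and independent of all else. Put $V=(K,W_c,X_\cM^{J-1},J)$, and identify $X_\cM$ with the source symbol at time $J$. Then
\begin{align*}
H(K)&\overset{(a)}\le I(K,W_c;X_i^n,\Omega_i)+o(n)\\
&\overset{(b)}\le I(K,W_c;X_i^n)+nb_i+o(n)\\
&\overset{(c)}\le n\big(I(X_i;V)+b_i\big)+o(n),
\end{align*}
where $(a)$ uses $I(K;W_c)=o(n)$ and Fano's inequality, $(b)$ uses the independence of $\Omega_i$ and $X_\cM^n$, and $(c)$ uses the chain rule and memorylessness. Since the $\Omega_i$ are independent given $X_\cM^n$, we also have
\[
H(K)+\log|\mathcal W_c|\ge I(K,W_c;X_\cM^n,\Omega_1,\dots,\Omega_m)\ge n\Big(I(X_\cM;V)+\sum_ib_i\Big).
\]
With $\beta=\min_i\{I(X_i;V)+b_i\}$, these bounds give
\[
\beta\ge R_k-o(1),\qquad I(X_\cM;V)+\sum_ib_i\le R_c+\beta+o(1).
\]
Fix $0<R<R_k$ and take $n$ so large that $\theta=R/\beta\le1$. Erase $V$ with probability $1-\theta$ and replace each $b_i$ by $\theta b_i$. Then
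\begin{equation}\label{eq:scaled}
R\le I(X_i;V)+b_i\ \text{ for all } i,\qquad I(X_\cM;V)+\sum_ib_i\le R_c+R+o(1).
\end{equation}

It remains to remove the $b_i$. For $i=1,\dots,m$ in turn, if $I(X_i;V)<R$, append to $V$ a copy of $X_i$ erased with probability $1-\theta_i$. This raises both $I(X_i;V)$ and $I(X_\cM;V)$ by $\theta_iH(X_i|V)$, and it lowers no $I(X_{i'};V)$. Since $R<C_S\le H(X_i)$, we can choose $\theta_i$ to make $I(X_i;V)=R$. By \eqref{eq:scaled}, the increase is at most $b_i$. The final $V$ satisfies
\begin{equation}\label{eq:finalV}
R\le\min_iI(X_i;V),\qquad I(X_\cM;V)\le R_c+R+o(1).
\end{equation}
Apply Lemma~\ref{lem:form}, let $n\to\infty$, and let $R\uparrow R_k$. Since $\cR_T$ is closed, $(R_c,R_k)\in\cR_T$.

\section{Proof of Theorem \ref{thm:main} b)}\label{app:ach}
Assume $R_k>0$ and take a finite-valued $V$ as in \eqref{eq:form}. Fix $0<R<R_k$ and put $\gamma=R_k-R$. We construct protocols with key rate $R$ whose link rates exceed the targets by at most $(m+5)\gamma$. This suffices because $\cR$ is closed.

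Typical means $\epsilon$-typical. We let $\delta=\delta(\epsilon)$, with $\delta\to0$ as $\epsilon\to0$, be a slack large enough for all the standard typicality estimates used below. Choose $\epsilon$ so that $\delta<\gamma$.

\textit{Blocks:} Let $\ell$ be the least integer with $\ell2^{\ell R}\ge n$, and let $N=\lfloor n/\ell\rfloor$. Then
\begin{equation}\label{eq:N}
N\le2^{\ell R},\qquad \frac{\log N}{\ell}\to R,\qquad \frac{N\ell}n\to1,\qquad N=o(n).
\end{equation}
User $i$ cuts its first $N\ell$ symbols into blocks $\bX_i(1),\dots,\bX_i(N)$ of length $\ell$. We call $j$ the \emph{position} of $\bX_i(j)$ and write $\bX(j)=(\bX_i(j))_{i\in\cM}$. Let $M_i$ be the multiset of the blocks of user $i$, or equivalently their sorted list, and let $M=(M_1,\dots,M_m)$.

\textit{Encoding:} User $i$ sends $f_i(M_i)$, with $f_i$ given by the next lemma, which is proved in Appendix~\ref{app:up}.

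\begin{lemma}\label{lem:up}
If $r$ satisfies \eqref{eq:fast}, there are maps $f_i$ with at most $\lceil2^{n(r_i+\gamma+(m+4)\delta)}\rceil$ values such that $M$ can be recovered from $(f_i(M_i))_{i\in\cM}$ with probability tending to one.
\end{lemma}

We first analyze the protocol as if the relay knew $M$ exactly.

\textit{Codebook generation:} By the covering lemma \cite{ek}, there are a set $\mathcal C\subseteq\mathcal V^\ell$ with $|\mathcal C|\le2^{\ell(I(X_\cM;V)+\delta)}$ and a map $\phi:\mathcal X_\cM^\ell\to\mathcal C$ such that $(\bX(1),\phi(\bX(1)))$ is typical with probability tending to one. We call $\phi(\bx)$ the \emph{label} of $\bx$.

\textit{Alignment:} A tuple $\bx=(\bx_1,\dots,\bx_m)$ with $\bx_i\in M_i$ is a \emph{candidate} if
\begin{itemize}
\item[(C1)] $(\bx,\phi(\bx))$ is typical;
\item[(C2)] for each $i$, exactly one element of $M_i$, counted with multiplicity, is jointly typical with $\phi(\bx)$.
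\end{itemize}
The set of candidates is a function of $M$. By (C1), the element in (C2) is $\bx_i$, so $\bx_i$ occurs at a unique position $j_i$. The candidate is \emph{true} if $j_1=\dots=j_m$, and \emph{false} otherwise.

\begin{lemma}\label{lem:align}
There are integers $d=o(N)$ such that the following event $\cG$ has probability tending to one: there are at least $s=N-d$ true candidates and at most $d$ false ones.
\end{lemma}
\begin{IEEEproof}
For $j'\ne j$, the block $\bX_i(j')$ is independent of $\phi(\bX(j))$. The two are jointly typical with probability at most $2^{-\ell(I(X_i;V)-\delta)}\le2^{-\ell(R_k-\delta)}$. Hence $\bX(j)$ fails to be a candidate with probability at most $o(1)+m2^{-\ell(\gamma-\delta)}=o(1)$.

A false candidate has positions $(j_1,\dots,j_m)$ whose pattern of equalities is a partition $\cP$ with $|\cP|\ge2$. At most $N^{|\cP|}$ position tuples have this pattern. Blocks at different positions are independent, so each such tuple of blocks is typical with probability at most $2^{-\ell(D_\cP-\delta)}$. Since $D_\cP\ge(|\cP|-1)R_k$, the expected number of false candidates is at most
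\[
N\sum_\cP2^{-\ell((|\cP|-1)\gamma-\delta)}=o(N).
\]
Both expected counts are thus at most $\eta N$ for some $\eta=\eta_n\to0$. Take $d=\lceil\sqrt\eta N\rceil$ and apply Markov's inequality.
\end{IEEEproof}

\textit{Relay mapping:} By a fixed rule depending only on $M$, the relay selects $s$ candidates no two of which agree in any component. If this is impossible, it broadcasts an abort symbol. Distinct true candidates differ in every component, so there is no abort on $\cG$.

The selected candidates have distinct labels by (C2). The relay broadcasts the \emph{set} of these labels. By $\binom As\le(eA/s)^s$, \eqref{eq:N}, and \eqref{eq:form}, the number of bits needed is
\[
\log\left(1+\binom{|\mathcal C|}{s}\right)\le n\big(I(X_\cM;V)+\delta-R\big)+o(n)\le n(R_c+\gamma+\delta)+o(n).
\]

\textit{Decoding:} User $i$ lists the labels in lexicographic order. It forms the word $L_i\in[1:N]^s$ whose $t$-th entry is the position of its unique block that is jointly typical with the $t$-th label. After an abort, or if this rule is undefined, it sets $L_i=(1,\dots,s)$. A true candidate gives all users the same entry. Hence, on $\cG$, each $L_i$ is within Hamming distance $d$ of $L_1$.

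We correct these errors by the usual greedy construction.

\begin{lemma}\label{lem:check}
Let $\mathcal A$ be an alphabet with $\log|\mathcal A|=O(\ell)$, let $N'\le N$, and let $d'=o(N)$. There is a map $\chi$ on $\mathcal A^{N'}$ with $2^{o(n)}$ values that is injective on every Hamming ball of radius $d'$.
\end{lemma}
\begin{IEEEproof}
Join two words if their distance is at most $2d'$. A greedy proper coloring of this graph uses at most $2^N|\mathcal A|^{2d'}=2^{o(n)}$ colors.
\end{IEEEproof}

In the second round, user~1 sends $\chi(L_1)$ for $d'=d$, and the relay forwards it. User $i$ takes as $K_i$ the word within distance $d$ of $L_i$ that has this value of $\chi$, or $L_i$ if there is none. Then $K_1=L_1$, and all keys agree on $\cG$.

\textit{Analysis of key rate and leakage:} Move the block at position $j$ to position $\pi(j)$, for all users at once, where $\pi$ is a fixed permutation of $[1:N]$. This preserves the law of the source. It leaves $M$ and the first broadcast unchanged. If there is no abort, it applies $\pi$ to every entry of $L_1$.

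The entries of $L_1$ are distinct, and permutations act transitively on the $N!/d!$ words with distinct entries. Given any value of $M$ that causes no abort, $L_1$ is therefore exactly uniform on these words. Consequently,
\begin{equation}\label{eq:ent}
H(K_1|M)\ge\Pr(\cG)\log\frac{N!}{d!}=nR-o(n),\qquad \log|\mathcal K|=s\log N\le nR.
\end{equation}

Now let the relay use its estimate of $M$ from Lemma~\ref{lem:up}. The keys change with probability $o(1)$, so $H(K_1|M)$ changes by $o(n)$ by Fano's inequality. The view $F$ is a function of $M$ and $o(n)$ further bits. Hence
\begin{equation}\label{eq:wrap}
I(K_1,\dots,K_m;F)\le\log|\mathcal K|-H(K_1|M)+H(K_2,\dots,K_m|K_1)+o(n)=o(n),
\end{equation}
where the last step uses Fano's inequality again. Also $H(K_1)\ge nR-o(n)$. All the requirements of Definition~\ref{def:ach} are met.

\section{Proof of Lemma \ref{lem:up}}\label{app:up}
Write $H=H(X_\cM)$. From \eqref{eq:fast},
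\begin{equation}\label{eq:rA}
r(A)=H-R_k-r(A^c)\le H(X_A)-R_k\quad\text{for every nonempty }A\subseteq\cM .
\end{equation}
Let $\cT$ be the typical set in $\mathcal X_\cM^\ell$. By Markov's inequality, there is an integer $s'=N-o(N)$ such that the event $\cG'$ that at least $s'$ of the tuples $\bX(j)$ lie in $\cT$ has probability tending to one.

\textit{A list of likely values:} On $\cG'$, $M$ is determined by a multiset of $s'$ elements of $\cT$ and $N-s'$ arbitrary tuples. The number of its possible values is at most
\[
\binom{|\cT|+s'}{s'}\,|\mathcal X_\cM|^{\ell(N-s')}\le2^{n(H-R+\delta)+o(n)},
\]
because $|\cT|+s'\le2\cdot2^{\ell(H+\delta)}$. Hence the set
\[
\mathcal L=\big\{\mu:\Pr(M=\mu,\ \cG')\ge2^{-n(H-R+2\delta)}\big\}
\]
contains $M$ with probability tending to one.

\textit{Counting competitors:} For a nonempty $B\subsetneq\cM$ and fixed multisets $\mu_B=(\mu_i)_{i\in B}$, let
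\[
q(\mu_B)=\Pr\big(\bX(1)\in\cT,\ \bX_i(1)\in\mu_i\text{ for all }i\in B\big).
\]
If $M_B=\mu_B$ and $\cG'$ holds, then at least $s'$ of the independent tuples $\bX(j)$ satisfy this condition. Thus
\begin{equation}\label{eq:q}
\Pr(M_B=\mu_B,\ \cG')\le2^Nq(\mu_B)^{s'} .
\end{equation}
Next,
\begin{align*}
\mathbb E\,q(M_B)&\le\max_{\bx\in\cT}\Pr(\bx_i\in M_i\text{ for all }i\in B)\\
&\overset{(a)}\le\sum_{\cP}\prod_{A\in\cP}N2^{-\ell(H(X_A)-\delta)}
\overset{(b)}\le m^m2^{-\ell(r(B)-m\delta)},
\end{align*}
where $\cP$ ranges over all partitions of $B$. Step $(a)$ is a union bound over the positions at which the $\bx_i$ occur, grouped by their pattern of equalities. Step $(b)$ uses \eqref{eq:N} and \eqref{eq:rA}.

By Markov's inequality, $q(M_B)\le2^{-\ell(r(B)-(m+1)\delta)}$ for all such $B$ with probability tending to one. On this event, \eqref{eq:q}, the definition of $\mathcal L$, and $H-R=r(\cM)+\gamma$ give
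\begin{equation}\label{eq:count}
|\{\mu\in\mathcal L:\mu_B=M_B\}|\le2^{n(r(B^c)+\gamma+(m+3)\delta)+o(n)} .
\end{equation}
The definition of $\mathcal L$ gives \eqref{eq:count} for $B=\emptyset$ as well.

\textit{Binning:} Choose the $f_i$ as independent uniformly random maps with the stated number of values. The relay looks for a unique $\mu\in\mathcal L$ with the received bin indices. A value $\mu\ne M$ that agrees with $M$ exactly on $B\subsetneq\cM$ has these indices with probability at most $2^{-n(r(B^c)+\gamma+(m+4)\delta)}$. By \eqref{eq:count} and a union bound, the average error probability tends to zero. Some fixed choice of the maps does at least as well.

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
Write $I=I(X;Y)$. The function $E$ is nonincreasing, and by compactness it is positive on $[0,I)$. Hence $2R<I+E(R)$ for all $R<I^*$, and $I^*>I/2$.

Suppose that $P_{X,Y}=a(x)b(y)$ on its support. There, $\log\frac{P_{X,Y}}{P_XP_Y}$ is a function of $x$ plus a function of $y$. Every $Q\ll P_{X,Y}$ with marginals $P_X$ and $P_Y$ therefore satisfies $I_Q=D(Q\|P_{X,Y})+I\ge I$. So $E(R)=\infty$ for $R<I$, and $I^*=I$.

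The ``only if'' part follows from Theorem~\ref{thm:main} a). For the ``if'' part, fix $0<R<R_k$ and use the first round of Appendix~\ref{app:ach} with two changes.

\textit{Stricter candidates:} Let $\hat I$ denote empirical mutual information. A candidate $(\bx,\by)$ must also satisfy
\begin{itemize}
\item[(C3)] $\hat I(\bx;\by')\le R+\epsilon$ for every other $\by'\in M_2$, and $\hat I(\bx';\by)\le R+\epsilon$ for every other $\bx'\in M_1$.
\end{itemize}
Let $\kappa=(\ell+1)^{|\mathcal X||\mathcal Y|}$. By the method of types, blocks at different positions have $\hat I>R+\epsilon$ with probability at most $\kappa2^{-\ell(R+\epsilon)}$. The pair at a given position thus violates (C3) with probability at most $2\kappa2^{-\ell\epsilon}$, and Lemma~\ref{lem:align} remains valid.

\textit{Flags:} Each user also uploads $N$ bits that mark the positions of its atypical blocks. The relay appends the union $\mathcal J$ of the marked positions to its broadcast. Its selection of candidates still depends only on $M$. The key $K_i$ is $L_i$ with every entry in $\mathcal J$ replaced by $0$.

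\textit{Analysis of key agreement:} If $K_1\ne K_2$, there is a false candidate $(\bX(j),\bY(j'))$, $j\ne j'$, with $j\notin\mathcal J$ or $j'\notin\mathcal J$. Here $\bX(j)$ and $\bY(j)$ denote the blocks of the two users.

Suppose that $j\notin\mathcal J$; the other case is symmetric. Then $\bX(j)$ and $\bY(j)$ are individually typical, and $\hat I(\bX(j);\bY(j))\le R+\epsilon$ by (C3). This has probability at most $\kappa2^{-\ell E_\epsilon}$, where $E_\epsilon$ is the minimum of $D(Q\|P_{X,Y})$ over all $Q$ with $I_Q\le R+\epsilon$ and marginals within $\epsilon$ of $P_X$ and $P_Y$ in each coordinate. Given the pair at position $j$, the independent block $\bY(j')$ is jointly typical with $\bX(j)$ with probability at most $2^{-\ell(I-\delta)}$. Summing over $(j,j')$ gives
\[
\Pr(K_1\ne K_2)\le2\kappa\,2^{\ell(2R-I-E_\epsilon+\delta)}.
\]
By compactness and lower semicontinuity, $E_\epsilon\to E(R)$ as $\epsilon\to0$. The bound therefore tends to zero for small enough $\epsilon$.

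\textit{Analysis of key rate and leakage:} The key $K_1$ has at most $|\mathcal J|$ zeros, and $\mathbb E|\mathcal J|=o(N)$. Thus $H(L_1|K_1)\le\mathbb E|\mathcal J|\log N=o(n)$. The symmetry argument for \eqref{eq:ent} still gives $H(L_1|M)\ge nR-o(n)$, so $H(K_1|M)\ge nR-o(n)$. Also $\log|\mathcal K|=s\log(N+1)\le nR+o(n)$, and the flags have $o(n)$ bits. The argument leading to \eqref{eq:wrap} completes the proof.

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}
Assume $R_k>0$ and put $V=(U_1,U_2)$. Erase $U_1$ and $U_2$ independently with a common probability, chosen by continuity so that $\min\{I(X;V),I(Y;V)\}=R_k$. This preserves \eqref{eq:in1} and the chain $U_1-X-Y-U_2$. By this chain, $I(X;V|Y)=I(X;U_1|Y)$ and $I(Y;V|X)=I(Y;U_2|X)$, so $V$ satisfies \eqref{eq:form}. We use the first round of Appendix~\ref{app:ach} with a special label map, and we write $\bX(j)$ and $\bY(j)$ for the blocks of the two users.

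\textit{Codebook generation:} Draw independent codebooks from $P_{U_1}^\ell$ and $P_{U_2}^\ell$ at rates slightly above $I(X;U_1)$ and $I(Y;U_2)$, with joint typicality encoders $\phi_1$ and $\phi_2$. By the covering and Markov lemmas, as in Berger--Tung coding \cite[Sec.~12.1]{ek}, the tuple $(\bX(1),\bY(1),\phi_1(\bX(1)),\phi_2(\bY(1)))$ is typical with probability tending to one on average over the encoders.

Let $\mathcal C$ be the set of jointly typical pairs of codewords. Then
\[
\mathbb E|\mathcal C|\le2^{\ell(I(X;U_1)+I(Y;U_2)-I(U_1;U_2)+\delta/2)}=2^{\ell(I(X,Y;V)+\delta/2)} .
\]
By Markov's inequality, we can fix deterministic encoders for which the typicality probability tends to one and $|\mathcal C|\le2^{\ell(I(X,Y;V)+\delta)}$. Let $\phi=(\phi_1,\phi_2)$. By (C1), the labels of all candidates lie in $\mathcal C$. Lemma~\ref{lem:align} and the bound on the broadcast rate therefore hold as before.

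\textit{Encoding and decoding:} Let $\Phi_1=(\phi_1(\bX(j)))_{j\le N}$ and $\Phi_2=(\phi_2(\bY(j)))_{j\le N}$, and let $\Phi$ be the sequence of the $N$ label pairs. User $i$ adds $\chi(\Phi_i)$ to its upload, with $\chi$ from Lemma~\ref{lem:check} for $d'=2d$. The relay appends both checks to its broadcast.

Each user writes every broadcast label at the position it finds for that label, and fills the other positions arbitrarily. On $\cG$, at least $s-d=N-2d$ selected candidates are true. Each user's estimate is then within distance $2d$ of $\Phi$, and the checks let it recover $\Phi$ exactly. The key is the permutation $K$ that sorts $\Phi$ lexicographically, with ties broken by position.

\textit{Analysis of key rate and leakage:} Let $\bar M$ be the multiset of the pairs $(\bX(j),\bY(j))$. It determines $M$, the multiset of labels, and whether $\cG$ occurs. Given $\bar M$, the sequence $\Phi$ is uniform over the arrangements of the labels and is determined by $K$. On $\cG$ there are at least $s$ distinct labels, and hence at least $s!$ arrangements. Therefore
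\[
H(K|M)\ge H(\Phi|\bar M)\ge\Pr(\cG)\log s!=nR-o(n),\qquad\log|\mathcal K|=\log N!\le nR .
\]
Both users output $K$ with probability tending to one, and the checks have $o(n)$ bits. The argument leading to \eqref{eq:wrap} completes the proof.

\section{Proofs of Theorem \ref{thm:gauss} and Corollary \ref{cor:gauss}}\label{app:gauss}
\textit{Converse:} Appendix~\ref{app:conv} applies to the Gaussian pair with $D_\cP=I(X;Y)$. The only change is in the last step, where we append a finite quantization of $X_i$ with entropy at least $R$ in place of $X_i$. We obtain $R_k\le I(X;Y)$ and, for each $0<R<R_k$, variables $V$ satisfying \eqref{eq:finalV}. Put $\sigma^2=2^{-2R}\in(1-\rho^2,1)$. We claim that $\min\{I(X;V),I(Y;V)\}\ge R$ implies
\begin{equation}\label{eq:claim}
I(X,Y;V)\ge\frac12\log\frac{1+\rho}{2\sigma^2-1+\rho}.
\end{equation}
Gaussian optimality in problems of this kind is known \cite{lccv}, and we give a direct derivation.

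Nelson's hypercontractivity theorem \cite{nelson} states that a bivariate Gaussian law $G$ with correlation $\tau\in(0,1)$ satisfies $\mathbb E_G[f(X)g(Y)]\le\|f\|_{1+\tau}\|g\|_{1+\tau}$. Take $f^{1+\tau}=dQ_X/dG_X$ and $g^{1+\tau}=dQ_Y/dG_Y$. The variational formula for divergence then gives
\begin{equation}\label{eq:hc}
D(Q_X\|G_X)+D(Q_Y\|G_Y)\le(1+\tau)D(Q\|G).
\end{equation}
Apply \eqref{eq:hc} to $Q=P_{X,Y|V=v}$. Let $G$ have the same mean as $Q$, both variances $\sigma^2$, and correlation $\tau=1-(1-\rho)/\sigma^2\in(0,1)$. Let $\lambda_\pm=\mathbb E\,\mathrm{Var}\big((X\pm Y)/\sqrt2\,\big|V\big)$. Averaging over $V$ gives, in nats,
\begin{align*}
&\ln(2\pi\sigma^2)+\frac{\lambda_++\lambda_-}{2\sigma^2}-h(X|V)-h(Y|V)\\
&\qquad\le(1+\tau)\left[\ln\big(2\pi\sigma^2\sqrt{1-\tau^2}\big)+\frac{\lambda_+}{2\sigma^2(1+\tau)}+\frac{\lambda_-}{2\sigma^2(1-\tau)}-h(X,Y|V)\right].
\end{align*}
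All terms are finite, since $I(X,Y;V)<\infty$. The terms in $\lambda_+$ cancel. Using $h(X|V)+h(Y|V)\le\ln(2\pi e\sigma^2)$ and $\lambda_-\le1-\rho=\sigma^2(1-\tau)$, we obtain
\[
(1+\tau)\Big[h(X,Y|V)-\ln\big(2\pi\sigma^2\sqrt{1-\tau^2}\big)\Big]\le1+\frac{\tau\lambda_-}{\sigma^2(1-\tau)}\le1+\tau .
\]
Thus $I(X,Y;V)\ge\frac12\log\frac{1-\rho^2}{\sigma^4(1-\tau^2)}$, which is \eqref{eq:claim}. Combining \eqref{eq:claim} with \eqref{eq:finalV} and letting $n\to\infty$ gives $(1-\rho)2^{2R}\le2-(1+\rho)2^{-2R_c}$. Letting $R\uparrow R_k$ proves the upper bound in \eqref{eq:gauss}.

\textit{Achievability:} For $0<R<I(X;Y)$, let $V=X+Y+Z$, where $Z$ is independent Gaussian noise whose variance makes $\lambda_+=2\sigma^2-1+\rho$. Then $\lambda_-=1-\rho$ and $\mathrm{Var}(X|V)=\mathrm{Var}(Y|V)=\sigma^2$. So $I(X;V)=I(Y;V)=R$, and equality holds in \eqref{eq:claim}.

To use the finite-alphabet theorems, let the users replace $X$ and $Y$ by finite quantizations that converge in mean square. Feed these to the same additive Gaussian test channel, and quantize its output more and more finely. Mutual information is lower semicontinuous under weak convergence, so the lower limits of $I(X;Y)$, $I(X;V)$, and $I(Y;V)$ are at least their Gaussian values. The upper limit of $I(X,Y;V)$ is at most its Gaussian value, by data processing and the maximum entropy bound for the channel output. Lemma~\ref{lem:form} and Theorem~\ref{thm:main} b) now give \eqref{eq:gauss}.

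\textit{Single round:} Apply Theorem~\ref{thm:one} to the same quantized sources. Their values of $I^*$ have lower limit at least $\frac12I(X;Y)$, which proves the first statement of Corollary~\ref{cor:gauss}.

For \eqref{eq:g1}, let $\alpha=2^{2R_c}>1$. Put $U_1=X+Z_1$ and $U_2=Y+Z_2$, with independent Gaussian noises of variance $\nu=(1-\rho^2)/(\alpha-1)$. Then $I(X;U_1|Y)=I(Y;U_2|X)=R_c$, and
\[
2^{2I(X;U_1,U_2)}=2^{2I(Y;U_1,U_2)}=1+\frac1\nu+\frac{\rho^2}{1-\rho^2+\nu}=\frac{\alpha-\rho^2/\alpha}{1-\rho^2}=2^{2(C_0(R_c)+R_c)}.
\]
Quantize as above, treating $U_1$ and $U_2$ separately so that the Markov chain is preserved. The limits above hold for $V=(U_1,U_2)$. Since $I(X;U_1|Y)=I(X,Y;V)-I(Y;V)$, and likewise for the other user, the right side of \eqref{eq:in1} has upper limit at most $R_c$. Theorem~\ref{thm:inner} gives \eqref{eq:g1}. This bound equals $I(X;Y)$ once $\alpha-\rho^2/\alpha\ge1$, that is, once $\alpha\ge\frac12\big(1+\sqrt{1+4\rho^2}\big)$.

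\end{document}
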